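# The critical Lipschitz constant of Set Membership prediction under measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set Membership (SM) prediction of a nonlinear time series assumes a Lipschitz bound $\gamma$ on the regression function and a bound $\varepsilon$ on the measurement noise. Since noise also enters the regressors, the usual guaranteed bounds keep a term of order $\varepsilon$ however long the record is. This paper asks when such a floor is unavoidable. We consider bounded scalar series of any order $n$ with exactly known open-loop inputs. The constant $\gamma$ refers to the maximum norm on past outputs, and the noise samples are independent and approach both ends of their range. The critical value is $\gamma=2$. Below it, at every noise level, the unfalsified systems collapse to the true one on the limit set of the regressors, and an algorithm processing $T$ data in time $T^{1+o(1)}$ gives guaranteed bounds that tend to zero there. Above it, no method can do so for any such series once the noise is large enough. If the noise has power-law mass near its bounds, the average bound decays as $\exp(-c\sqrt{\ln T})$, and for $1<\gamma<2$ this cannot be improved in general, apart from $c$. The critical value persists under process noise, given a reachability condition. For Euclidean gradient bounds it is of order $n^{-1/2}$. For first-order autonomous series and small noise, convergence extends to $\gamma<2e^H$ on the support of any ergodic measure of entropy $H$ carried by the limit set.

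## 1 Introduction

A forecast used in control or safety analysis must come with a bound on its error. Consider the system

$$y^{t+1}=f_o(w^t),\qquad w^t=(x^t,v^t),\qquad x^t=[y^t\ \dots\ y^{t-n+1}],\qquad t\ge n,\tag{1}$$

where $y^t\in\Re$ and $v^t\in\Re^m$, $m\ge0$, collects present and past inputs. The output is measured as $\widetilde y^t=y^t+e^t$.

Milanese and Novara [1], building on [2], obtained guaranteed predictions from a bound on the gradient of $f_o$ and a bound on the noise. They account for noise in the regressor by enlarging the bound on the equation error, and their algorithms are almost optimal for the resulting set of systems. They also ask how conservative the SM approach is, and examine this by simulation. The enlargement leaves an error floor that additional data do not remove. It is natural to ask whether the floor comes from this device or from the problem itself.

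Existing convergence results do not settle the question. Membership sets shrink to a point under tight noise bounds in linear and linearly parametrized models [3, 4, 5], and convergence rates for Lipschitz interpolation are given in [6]. In these works the regressors are known exactly. Feasible sets with noisy regressors are computed for parametric models in [7, 8]. On the statistical side, Lalley and Nobel [9] denoise expansive systems by matching windows of data, provided the noise is small compared with the separation threshold. The closest work in spirit is that of McGoff and Nobel [10]. They prove consistency of empirical risk minimization over model families of zero entropy, and show that families of positive entropy can track the noise.

In this paper the exact set of unfalsified systems is studied, and a sharp transition is found at $\gamma=2$. A bounded noise sample near one end of its range imposes a sign on the error of every competing trajectory. A false model survives if it can reproduce every sequence of signs, and this requires doubling distances at each step. The convergent range $\gamma<2$ includes chaotic systems, and no stability or ergodicity is needed.

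The halving argument we use is related to the one-bit case of the data-rate theorem [11]. The form of the result recalls the critical Lipschitz constant $3/2+\sqrt2$ found by Xie and Guo [12] for feedback stabilization, which is a different problem.

Section 2 formulates the problem and states the main theorem. Section 3 gives the algorithm and its consequences for multi-step prediction. Section 4 proves the lower bounds. Section 5 treats process noise, Euclidean bounds and chaotic series with small noise. Section 6 contains two examples.

## 2 Exact Set Membership prediction and convergence properties

Put $\|w\|\doteq\|x\|_\infty+\|v\|_\infty$.

**Prior assumptions on $f_o$:**
$$f_o\in K_\gamma\doteq\{g:\Re^{n+m}\to\Re\ :\ |g(w)-g(w')|\le\gamma\|w-w'\|\ \ \forall w,w'\}.$$

**Prior assumptions on noise:** $|e^t|\le\varepsilon$ for all $t$, with $\varepsilon>0$. The inputs are known exactly.

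Inputs can be rescaled, so the size of $\gamma$ restricts only the dependence on past outputs. The Euclidean norm used in [1] is considered in Section 5.

**Definition 1.** *A sequence $z^1,\dots,z^T$ is a trajectory of $g$ if $z^{t+1}=g(z^t,\dots,z^{t-n+1},v^t)$ for $n\le t<T$. It explains the data if $|z^t-\widetilde y^t|\le\varepsilon$ for all $t\le T$. The Feasible Systems Set $FSS^T$ consists of the $g\in K_\gamma$ having a trajectory that explains the data.*

**Definition 2.** *For $T>n$, the radius of information at the regressor $w$ is*
$$r^T(w)\doteq\tfrac12\Big[\sup_{g\in FSS^T}g(w)-\inf_{g\in FSS^T}g(w)\Big].$$

This is the smallest error that any algorithm can guarantee when predicting from $w$. It is nonincreasing in $T$ and $\gamma$-Lipschitz in $w$.

In the present notation, the set used in [1] is the larger one defined by $|\widetilde y^{t+1}-g(\widetilde w^t)|\le(1+\gamma)\varepsilon$, where $\widetilde w^t$ is the measured regressor. If $f_o$ has Lipschitz constant $L<\gamma$ with respect to $x$, that set contains $f_o\pm(\gamma-L)\varepsilon$ for every $T$. Its radius therefore never tends to zero.

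All error bounds below are valid for every bounded noise sequence. The next two conditions are used to determine whether they shrink.

**(A1)** The sequences $y^t,v^t$ are deterministic, and $|y^t|\le R$, $\|v^t\|_\infty\le R$ for some $R>0$.

**(A2)** The $e^t$ are independent. For each $s>0$, both events $\{e^t\ge\varepsilon-s\}$ and $\{e^t\le-\varepsilon+s\}$ have probability at least $\mu(s)>0$.

Condition (A2) is the customary tightness condition [3, 4]. Let $\Omega$ be the set of limit points of the sequence $w^t$.

**Theorem 1.** *Let (A1) hold.*

*i) If $\gamma<2$ and (A2) holds, then, whatever $\varepsilon$ is, almost surely*
$$\sup_{w\in\Omega}r^T(w)\to0\qquad\text{and}\qquad r^T(w^T)\to0 .$$

*ii) If $\gamma>2$ and $\varepsilon\ge2R(\gamma-1)/(\gamma-2)$, then $r^T(w^t)\ge\varepsilon/2$ for all $T$, all $t$ and every noise sequence.*

*iii) Let $\gamma\ge2$, let $w^t$ take finitely many values, and let $f_o\in K_{\gamma_o}$ with $\gamma_o<\gamma$. Then for every $\varepsilon$ there is $a>0$ such that $r^T(w^t)\ge a$ for all $T$, all $t$ and every noise sequence.*

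Thus, for each individual system and experiment, 2 separates the bounds $\gamma$ that give convergence at every noise level from those that do not. Part i) is proved in Section 3 and the other parts in Section 4.

## 3 A convergent prediction algorithm

In this section $\gamma<2$ and $\theta\doteq\max(\gamma,1)/2\in[1/2,1)$. For each *level* $k\ge1$ put

$$N\doteq kn+1,\qquad s_k\doteq\varepsilon\theta^k,\qquad \lambda_k\doteq\frac{15\,s_k}{1-\theta}.$$

**Definition 3.** *A template of level $k$ is a sequence $c=(c^j,b^j)_{j=1}^N$ in $\Re\times\Re^m$ whose entries are integer multiples of $s_k$. The data window $\tau+1,\dots,\tau+N$ shows the pattern $\sigma\in\{-1,1\}^N$ for $c$ if*
$$|\widetilde y^{\tau+j}-c^j-\sigma_j\varepsilon|\le s_k,\qquad\|v^{\tau+j}-b^j\|_\infty\le s_k,\qquad j=1,\dots,N.$$
*The template is complete at time $T$ if each of the $2^N$ patterns is shown by some window in $[1,T]$. Its regressor is $w_c\doteq(c^{N-1},\dots,c^{N-n},b^{N-1})$.*

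Completeness can be checked from the data. The next result says that a complete template acts as an almost noise-free sample.

**Theorem 2.** *If a template $c$ of level $k$ is complete at time $T$, then $|g(w_c)-c^N|\le\lambda_k$ for every $g\in FSS^T$.*

**Proof.** Write $s=s_k$. Fix $g\in FSS^T$ and a trajectory $z$ of $g$ that explains the data. For each $\sigma$ choose a window, with offset $\tau_\sigma$, that shows $\sigma$. Put $d^j_\sigma\doteq z^{\tau_\sigma+j}-c^j$. Then

$$-s\le\sigma_jd^j_\sigma\le2\varepsilon+s.\tag{2}$$

The numbers $\ell_j\doteq2\varepsilon\theta^{\lceil j/n\rceil-1}+3s/(1-\theta)$ are nonincreasing and satisfy $\theta\ell_j=\ell_{j+n}-3s$. We construct signs $\sigma_1^*,\dots,\sigma_N^*$ such that, for each $j$,

$$-s\le\sigma_j^*d^j_\sigma\le\ell_j-s\quad\text{for every $\sigma$ that begins with }\sigma_1^*,\dots,\sigma_j^*.\tag{3}$$

For $j\le n$ any signs will do, by (2).

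Suppose that $j$ signs have been chosen, $n\le j<N$, and let $A$ be the set of patterns that begin with them. For two patterns in $A$, the values of $z$ in positions $j-n+1,\dots,j$ differ by at most $\ell_{j-n+1}$, by (3). The inputs in position $j$ differ by at most $2s$. Let $\overline d$ and $\underline d$ be the largest and smallest values of $d_\sigma^{j+1}$ on $A$. Since $g\in K_\gamma$,

$$\overline d-\underline d\le2\theta(\ell_{j-n+1}+2s).$$

Hence

$$\min(\overline d,-\underline d)\le\theta(\ell_{j-n+1}+2s)\le\ell_{j+1}-s .$$

Take $\sigma^*_{j+1}=1$ if the minimum equals $\overline d$, and $\sigma^*_{j+1}=-1$ otherwise. This gives the upper bound in (3) for $j+1$. The lower bound follows from (2).

For the full pattern $\sigma^*$, (3) gives $|d^j_{\sigma^*}|\le\ell_j$ for all $j$. Since $\theta\ge1/2$, we have $\ell_N\le4s/(1-\theta)$, and $\ell_j\le5s/(1-\theta)$ for $N-n\le j<N$. Comparing $w_c$ with the regressor of $z$ at time $\tau_{\sigma^*}+N-1$ gives

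$$|g(w_c)-c^N|\le\frac{4s}{1-\theta}+2\Big(\frac{5s}{1-\theta}+s\Big)\le\lambda_k.\qquad\blacksquare$$

The algorithm applies the bounds of [2] to these new samples.

**Calibration.** Form a list of triples $(\omega,\zeta,\lambda)$. It contains $(\widetilde w^t,\widetilde y^{t+1},(1+\gamma)\varepsilon)$ for $n\le t<T$. It also contains $(w_c,c^N,\lambda_k)$ for every complete template of level $k\le\sqrt{\ln T}$.

**Prediction.** With minimum and maximum taken over the list, put

$$\overline f^T(w)\doteq\min\big(\zeta+\lambda+\gamma\|w-\omega\|\big),\qquad\underline f^T(w)\doteq\max\big(\zeta-\lambda-\gamma\|w-\omega\|\big).$$

The predictor is $\widehat f^T\doteq(\overline f^T+\underline f^T)/2$ and its error bound is $h^T\doteq(\overline f^T-\underline f^T)/2$.

**Theorem 3.** *Let $\gamma<2$.*

*i) For every noise sequence, each $g\in FSS^T$ satisfies $|g-\widehat f^T|\le h^T$. In particular $r^T\le h^T$. For fixed $n,m$, calibration and the evaluation of a prediction take $T^{1+o(1)}$ operations.*

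*ii) Under (A1) and (A2), almost surely $\sup_\Omega h^T\to0$ and $h^T(w^T)\to0$.*

*iii) If, in addition, $\mu(s)\ge c_0s^\alpha$ for $0<s\le\varepsilon$, with $c_0,\alpha>0$, then there is $c_1>0$ such that almost surely, for all large $T$,*
$$\frac1T\sum_{t=n+1}^Th^t(w^t)\le\exp\big(-c_1\sqrt{\ln T}\big).$$

**Proof.** i) Every $g\in FSS^T$ satisfies $|g(\omega)-\zeta|\le\lambda$ for each triple. This follows from Definition 1 for the raw samples and from Theorem 2 for the others. The bounds then follow from the Lipschitz condition.

A given window shows a given pattern for at most $3^{N(m+1)}$ templates. All pairs of a template and a pattern shown for it can thus be listed and sorted. At each level the list has at most $T2^N3^{N(m+1)}$ entries, which is $T^{1+o(1)}$ because $N=O(\sqrt{\ln T})$.

ii) Fix $k$ and write $s=s_k$. For $t\ge N-1$, let $c(t)$ be the template obtained by rounding the true outputs and inputs in the window $t+2-N,\dots,t+1$ to the nearest multiples of $s$. At most

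$$Q\doteq(2R/s+2)^{N(m+1)}$$

templates arise in this way, and $\|w^t-w_{c(t)}\|\le s$. If a template $c$ is on the list at time $T$, then

$$h^T(w)\le\lambda_k+\gamma s\le2\lambda_k\qquad\text{whenever }\|w-w_c\|\le s.\tag{4}$$

The window associated with $t$ shows $\sigma$ for $c(t)$ whenever its $j$-th noise sample is within $s/2$ of $\sigma_j\varepsilon$ for every $j$. This has probability at least $\pi\doteq\mu(s/2)^N$.

Among the first $NM$ occurrences of a given template there are $M$ with disjoint windows. The probability that these windows fail to make it complete is therefore at most

$$2^Ne^{-M\pi}.\tag{5}$$

Almost surely, then, each template that occurs infinitely often is eventually on the list. The other templates eventually stop occurring. Moreover, each point of $\Omega$ is within $s$ of the regressor of a template that occurs infinitely often. By (4), both quantities in ii) have upper limit at most $2\lambda_k$. Let $k\to\infty$.

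iii) The logarithms of $Q$, $2^N$ and $1/\pi$ are $O(k^2)$. We can therefore fix $0<\kappa\le1/2$ so that, for $k=\lfloor\kappa\sqrt{\ln T}\rfloor$ and large $T$, these three numbers are at most $T^{1/10}$. Take $M=\lceil T^{1/5}\rceil$.

By (5), with probability at least $1-T^{1/5}\exp(-T^{1/10})$, every template is complete at all its occurrences after the first $NM$. The failure probabilities are summable in $T$, so almost surely this holds for all large $T$.

Level $k$ is in use from time $\sqrt T$ on. By (4), $h^t(w^t)\le2\lambda_k$ at all but $\sqrt T+N+QNM=O(\sqrt T)$ times $t\le T$. At those times the raw samples bound $h^t(w^t)$ by a constant. The average is thus at most $2\lambda_k+O(T^{-1/2})$, which proves iii). $\blacksquare$

This proves Theorem 1 i).

We now consider prediction $q$ steps ahead, with given future inputs. Suppose that the current $x^T$ is known to lie in a bounded set $B$. For $F\subseteq K_\gamma$, let $\rho_q(F,B)$ be half the diameter of the set of outputs reached after $q$ steps by systems in $F$ started in $B$. This is the minimal worst-case prediction error. With $q=1$ and $B$ the noise ball around the measured regressor, it is the criterion of [1]. As a benchmark we use

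$$K^\Omega\doteq\{g\in K_\gamma:g=f_o\text{ on }\Omega\},$$

which describes an observer who knows $f_o$ exactly on $\Omega$.

**Corollary 1.** *Let $\gamma<2$, assume (A1) and (A2), and put $\eta_T\doteq2\sup_\Omega h^T$, so that $\eta_T\to0$ almost surely. For all $q$, $B$ and future inputs,*
$$\rho_q(FSS^T,B)\le\rho_q(K^\Omega,B)+2^q\eta_T .$$
*Iterating $\widehat f^T$ from any point of $B$ gives a worst-case error of at most twice the right-hand side.*

**Proof.** Let $F$ be the set of $g\in K_\gamma$ lying between $\underline f^T$ and $\overline f^T$. It contains $FSS^T$ and $\widehat f^T$. Put

$$f_+(w)\doteq\min_{\omega\in\Omega}\big(f_o(\omega)+\gamma\|w-\omega\|\big),\qquad f_-(w)\doteq\max_{\omega\in\Omega}\big(f_o(\omega)-\gamma\|w-\omega\|\big).$$

Each $g\in F$ is within $\eta_T$ of $f_o$ on $\Omega$, so $f_--\eta_T\le g\le f_++\eta_T$. Hence $\max(f_-,\min(g,f_+))$ belongs to $K^\Omega$ and is within $\eta_T$ of $g$ everywhere. Trajectories of these two functions from the same initial point differ after $q$ steps by at most $(2^q-1)\eta_T$. This bounds $\rho_q(F,B)$, and both claims follow. $\blacksquare$

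Thus, for $\gamma<2$, noise in the record has no asymptotic cost at any fixed horizon. Uncertainty about the current regressor still matters, as it does for the benchmark.

**Remark 1.** If $\gamma<1$, that uncertainty also disappears. Continue an explaining trajectory $z$ beyond time $T$ and put $d^t=z^t-y^t$. Then
$$|d^{t+1}|\le\gamma\max_{0\le j<n}|d^{t-j}|+2r^T(w^t).$$
Since $w^t$ approaches $\Omega$, we have $\sup_{t\ge T/2}r^T(w^t)\to0$. The minimal worst-case error in predicting $y^{T+q}$ from the noisy record therefore tends to zero, uniformly in $q$.

**Remark 2.** Suppose that the noise bound is loose, so that (A2) holds only for $s>\Delta$, with $0<\Delta<\varepsilon/4$. Apply the proof of Theorem 3 ii) at the largest level with $s_k>2\Delta$. It gives $\limsup_T\sup_\Omega h^T\le120\Delta/(1-\theta)$. The floor is then controlled by the slack $\Delta$ instead of $\varepsilon$.

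**Remark 3.** Exact inputs cannot be dispensed with. Let $f_o=0$ and $v^t=0$, and allow input errors up to $\delta$. Each measured input is within $\delta$ of $\delta$ or of $-\delta$. The function $\gamma\max(\delta-|v_1|,0)$ is therefore never falsified, whatever $\gamma$ is.

## 4 Limits of guaranteed prediction

We construct false systems that explain the data. The following observation will be used repeatedly:

$$|d^t|\le\varepsilon\ \text{ and }\ d^te^t\ge0\quad\Longrightarrow\quad|y^t+d^t-\widetilde y^t|\le\varepsilon.\tag{6}$$

We also use McShane's theorem [13]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. The first lemma is a version with memory of the interval covering argument of one-dimensional dynamics [14].

**Lemma 1.** *Let $I^1,\dots,I^T$ be compact intervals and, for $n\le t<T$, let $G^t$ be continuous on $I^t\times\dots\times I^{t-n+1}$. Suppose that $I^t$ contains points $\xi_+,\xi_-$ with*
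$$G^t(\xi_+,\cdot)\ge\max I^{t+1},\qquad G^t(\xi_-,\cdot)\le\min I^{t+1}.$$
*Then $d^{t+1}=G^t(d^t,\dots,d^{t-n+1})$ has a solution with $d^t\in I^t$ for all $t$.*

**Proof.** Fix $d^i\in I^i$ for $i<n$ and regard $d^n$ as a parameter. Suppose that, on some compact parameter interval, $d^i\in I^i$ for $i\le t$ and $d^t$ takes every value in $I^t$. This holds for $t=n$. On that interval $d^{t+1}$ is continuous and reaches both ends of $I^{t+1}$. It therefore maps some compact subinterval exactly onto $I^{t+1}$. The claim follows by induction. $\blacksquare$

**Lemma 2.** *Let $w^t$ take only the distinct values $w_i=(x_i,v_i)$, $i=1,\dots,P$, and let $f_o\in K_{\gamma_o}$ with $\gamma_o<\gamma$. There is $a_*\in(0,\varepsilon]$ with the following property. For $a\le a_*$ and any $\gamma$-Lipschitz maps $\phi_i:[-a,a]\to[-a,a]$, some $g\in K_\gamma$ satisfies*
$$g(x_i+\xi,v_i)=f_o(w_i)+\phi_i(\xi_1)\qquad\text{for }\|\xi\|_\infty\le a .$$
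*Consequently $y+d$ is a trajectory of $g$ if $|d^t|\le a$ for all $t$ and $d^{t+1}=\phi_i(d^t)$ whenever $w^t=w_i$.*

**Proof.** The formula is $\gamma$-Lipschitz on each box. Take points in two boxes whose centers are at distance $D$. They are at least $D-2a$ apart, and their values differ by at most $\gamma_oD+2a$. For small $a$ this is at most $\gamma(D-2a)$. Apply McShane's theorem. $\blacksquare$

**Proof of Theorem 1 ii).** The hypothesis gives $\varepsilon>2R$. Put $a=\varepsilon-R$. Let $\phi$ be the even function that equals $a$ on $[0,R]$, decreases linearly to $-a$ on $[R,a]$, and is constant afterwards. Its Lipschitz constant is $2(\varepsilon-R)/(\varepsilon-2R)$, which is at most $\gamma$ by hypothesis.

Take $I^t=[R,a]$ if $e^t\ge0$, and $I^t=[-a,-R]$ otherwise. Each of the two functions $g_\pm(w)=\pm\phi(x_1)$ takes both values $a$ and $-a$ as $x_1$ ranges over $I^t$. By Lemma 1, each has a trajectory with $z^t\in I^t$. The difference $z^t-y^t$ satisfies (6), so $g_\pm\in FSS^T$. Finally, $g_\pm(w^t)=\pm a$ and $a\ge\varepsilon/2$. $\blacksquare$

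**Proof of Theorem 1 iii).** Apply Lemma 2 with $a=a_*$ and $\phi_i(\xi)=a-2|\xi|$ for all $i$. This map sends both $[0,a]$ and $[-a,0]$ onto $[-a,a]$. Let $I^t$ be the half that has the sign of $e^t$. Lemma 1 and (6) give $g\in FSS^T$ with $g(w_i)=f_o(w_i)+a$. Using $-\phi_i$ gives another feasible system with value $f_o(w_i)-a$. $\blacksquare$

A larger $\gamma$ prevents convergence for every experiment and at every noise level.

**Theorem 4.** *Let $f_o$ have Lipschitz constant $L$ with respect to $x$, and let $\gamma\ge4+5L$. Then $r^T(w)\ge(\gamma-L)\varepsilon/4$ for all $T$, all $w$, all inputs and every noise sequence.*

**Proof.** Put $A=(\gamma-L)\varepsilon/4\ge(1+L)\varepsilon$. Let $\phi$ be a triangular wave of period $\varepsilon$ with extreme values $\pm A$. Its slope is $\gamma-L$, so $g(w)=f_o(w)+\phi(x_1)$ belongs to $K_\gamma$. The deviation of a trajectory of $g$ from $y$ obeys the recursion of Lemma 1 with

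$$G^t(\xi)=f_o(x^t+\xi,v^t)-f_o(w^t)+\phi(y^t+\xi_1).$$

Let $I^t$ be $[0,\varepsilon]$ or $[-\varepsilon,0]$ according to the sign of $e^t$. The difference of the first two terms is at most $L\varepsilon$ in modulus, while the last term takes both values $\pm A$ on $I^t$. Lemma 1 and (6) give $g\in FSS^T$. The phase of $\phi$ is arbitrary, so $r^T(w)\ge A$. $\blacksquare$

In this range, the floor $(\gamma-L)\varepsilon$ noted in Section 2 is intrinsic up to a factor of four. We next show that the slow rate of Theorem 3 is also intrinsic.

**Theorem 5.** *Let $1<\gamma<2$. There is $P_0=P_0(\gamma)$ with the following property. Suppose that $w^t$ has period $P\ge P_0$ and takes $P$ distinct values, and that $f_o\in K_{\gamma_o}$ with $\gamma_o<\gamma$. Let the $e^t$ be independent, with $\Pr(|e^t|>\varepsilon-s)\le C_0s^\alpha$ for all $s>0$, where $\alpha>0$. Then for some $C_1$, almost surely, for all large $T$,*
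$$\min_t r^T(w^t)\ge\exp\big(-C_1\sqrt{\ln T}\big).$$

Uniform noise satisfies the assumptions of both this theorem and Theorem 3 iii). Since $r^t\ge r^T$ for $t\le T$, the two rates match up to the constant in the exponent.

**Proof.** The false system will have a ladder of scales. An extreme noise sample pushes its surviving trajectories down the ladder, and ordinary samples let them climb back.

Put $\beta=(1+\gamma)/2$. Choose $P_0\ge2$ so that

$$\beta\,\frac{1+\beta^{-P}}{1-\beta^{-P}}\le\gamma\qquad\text{for all }P\ge P_0.\tag{7}$$

For a large integer $J>3P$, put $a_j=\beta^{-J-j}$ for $0\le j\le J$, and let $a=a_0$ and $\eta=(\gamma-\beta)a_J$. We may assume $a\le a_*$.

Call $j\in\{1,\dots,J\}$ *active at time $t$* if $P$ divides $j+t$. Let $\phi_t$ be piecewise linear and constant beyond its outermost nodes, with

$$\phi_t(0)=\eta,\qquad\phi_t(\pm a_j)=\pm(-1)^{\lfloor j/P\rfloor}a_{j-1}\quad\text{for active }j.$$

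Between consecutive active nodes its slope has modulus at most $\gamma$, by (7). Next to the origin the modulus is at most $\beta+\eta/a_J=\gamma$. The map $\phi_t$ has values in $[-a,a]$ and depends only on $t$ modulo $P$. Lemma 2 therefore gives $g\in K_\gamma$ with $g(w^t)=f_o(w^t)+\eta$.

Let $\chi_t=1$ if $|e^t|>\varepsilon-a$, and $\chi_t=0$ otherwise. Let $j_n\in\{1,\dots,P\}$ be active at time $n$, and define

$$j_{t+1}=\begin{cases}j_t-1+P&\text{if }\chi_t=1\text{ or }j_t=1,\\ j_t-1&\text{otherwise.}\end{cases}$$

Suppose that $j_t\le J-P$ for all $n\le t\le T$. Then $j_t$ and $j_t+P$ are both active at time $t$. Take $I^t=\{0\}$ for $t<n$. For $t\ge n$, take $I^t=[-a_{j_t},a_{j_t}]$ if $\chi_t=0$, and the half of this interval with the sign of $e^t$ if $\chi_t=1$. Every $d^t\in I^t$ satisfies $|d^t-e^t|\le\varepsilon$.

If $\chi_t=0$, then $\phi_t$ takes both values $\pm a_{j_t-1}$ on $I^t$. If $\chi_t=1$, then $I^t$ contains nodes of indices $j_t$ and $j_t+P$, where $\phi_t$ has opposite signs and modulus at least $a_{j_t+P-1}$. In both cases $\phi_t(I^t)\supseteq I^{t+1}$. Lemma 1 gives $g\in FSS^T$, and so $r^T(w^t)\ge\eta/2$ for all $t$.

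It remains to bound the probability that $j_t>J-P$ for some $t\le T$. In that event, let $t_0<t$ be the last time with $j_{t_0}\le P$. Then $j_{t_0+1}<2P$, and

$$\sum_{t_0<i<t}(P\chi_i-1)>J-3P .$$

Put $\pi=C_0a^\alpha$ and $\Lambda=\pi^{-1/P}$. For large $J$ we have $\Lambda\ge2$, so

$$\mathrm E\,\Lambda^{P\chi_i-1}\le(1+\pi\Lambda^P)/\Lambda\le1 .$$

Markov's inequality and a union bound over $(t_0,t)$ bound the probability by $T^2\pi^{J/P-3}$. For large $J$ this is at most $T^2e^{-c'J^2}$, with $c'>0$ fixed. Taking $J=\lceil C'\sqrt{\ln T}\rceil$ with $C'$ large makes it at most $T^{-2}$. The Borel–Cantelli lemma and $\eta=(\gamma-\beta)\beta^{-2J}$ complete the proof. $\blacksquare$

## 5 Extensions

### Process noise

Replace (1) by $y^{t+1}=f_o(w^t)+p^{t+1}$, with $|p^t|\le\varepsilon_p$, and allow residuals up to $\varepsilon_p$ in Definition 1. In place of (A1) and (A2), assume the following.

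- The inputs $u^t$ stacked in $v^t$, the disturbances $p^t$ and the errors $e^t$ form three independent i.i.d. sequences.
- The supports of $p^t$ and $e^t$ contain $\pm\varepsilon_p$ and $\pm\varepsilon$, respectively.
- The regressor starts in a compact set $W$, which it cannot leave under inputs and disturbances in their supports.

Call $w^*$ *accessible* if, from every point of $W$, the regressor can be driven arbitrarily close to $w^*$ by inputs in the support and disturbances equal to $\pm\varepsilon_p$.

**Theorem 6.** *Under these assumptions, if $\gamma<2$, then $r^T(w^*)\to0$ almost surely at each accessible $w^*$. Theorem 1 ii) remains valid, with $R$ a bound on the outputs.*

**Proof.** The proof of Theorem 1 ii) uses only $|y^t|\le R$, so we prove the first claim.

A *scenario* from $w\in W$ is a finite sequence of values of $(u,p,e)$. It *refutes* $g$ if no trajectory of $g$, with initial outputs within $2\varepsilon$ of the true ones, explains the measurements it produces. For a fixed length these trajectories range over a compact set. Refutation therefore persists under small changes of $w$, of the scenario, and of $g$ in the topology of locally uniform convergence.

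Fix $w\in W$ and $g\in K_\gamma$ with $|g(w^*)-f_o(w^*)|>6\eta>0$. We build a refuting scenario in which $(p,e)=\pm(\varepsilon_p,\varepsilon)$ at each step.

Suppose that, for the trajectories surviving so far, each of the last $n$ deviations from $y$ is confined to an interval of length at most $\ell$ containing zero. Initially $\ell=4\varepsilon$. The differences between $g$ at their regressors and $f_o$ at the true regressor span an interval $[\underline d,\overline d]$ of length at most $\gamma\ell$.

With the sign $+$, the next deviation must lie in $[0,\overline d]$. With the sign $-$, it must lie in $[\underline d,0]$. If $0\notin[\underline d,\overline d]$, one of the signs refutes $g$ and we stop. Otherwise both intervals have length at most $2\ell$, and the shorter has length at most $\theta\ell$, where $\theta=\max(\gamma,1)/2$.

By compactness of $W$, there is $M$ such that the open $\eta$-ball around $w^*$ can be reached from every point of $W$ in at most $M$ steps. First choose the shorter interval for $kn$ steps, and then steer into this ball. At that moment $\ell\le4\varepsilon\theta^k2^M\le\eta$, if $k$ is large. Every point of $[\underline d,\overline d]$ is then within $3\gamma\eta\le6\eta$ of $g(w^*)-f_o(w^*)$. So $0\notin[\underline d,\overline d]$, and one more step refutes $g$.

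Persistence and a finite cover of $W$ give a neighborhood $U$ of $g$, an integer $N'$ and $\pi>0$ with the following property. From any $w\in W$, the next $N'$ samples refute all of $U$ with probability at least $\pi$. Almost surely, therefore, $U\cap FSS^T$ is eventually empty.

Finally, every $g\in FSS^{n+1}$ satisfies $|g(w^*)-f_o(w^*)|\le C$ for a deterministic $C$. For each $\eta'>0$, the set of $g\in K_\gamma$ with $\eta'\le|g(w^*)-f_o(w^*)|\le C$ is compact, by the Arzelà–Ascoli theorem. Finitely many neighborhoods $U$ cover it. $\blacksquare$

### Euclidean bounds

Return to (1), and define the class and the radius using the Euclidean norm of $w$, as in [1].

**Theorem 7.** *For the Euclidean class:*

*i) Theorem 1 i) holds for $\gamma<2/\sqrt n$, and Theorem 1 ii) holds unchanged. For $n=1$ the critical value is thus exactly 2.*

*ii) If $\gamma\ge540/\sqrt n$, the system $f_o=0$, started at rest with a suitable periodic scalar input, has $r^T(w^t)\ge\varepsilon/3$ for all $T$, all $t$ and every noise sequence.*

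**Proof.** i) After rescaling the inputs, the Euclidean class is contained in $K_{\gamma\sqrt n}$. The false systems of Theorem 1 ii) depend only on $x_1$, so they belong to it.

ii) The idea is to store future noise signs in an error-correcting code. Put $n'=\lceil n/2\rceil$. A ball of radius $\sqrt{n'}/9$ in $\Re^{n'}$ has volume at most $(\sqrt{2\pi e}/9)^{n'}\le2^{-n'}$. By the usual greedy packing argument, there is a map $E:\{-1,1\}^{n'}\to[0,1]^{n'}$ whose values are pairwise at least $\sqrt{n'}/9$ apart.

Cut time into blocks of length $n'$, and put $a=\varepsilon/3$. For an infinite sign sequence with blocks $\sigma^{(i)}$, define $z$ block by block:

$$z^{(i)}=a\,\sigma^{(i)}\odot M^{(i)},\qquad M^{(i)}=\mathbf 1+\sum_{k\ge0}20^{-k}E\big(\sigma^{(i+1+k)}\big),$$

where $\odot$ is the entrywise product. Then $z^t$ has sign $\sigma_t$, and $a\le|z^t|\le\varepsilon$. Take $v^t=\varepsilon\sqrt n\,(t\bmod n')$. On the set of all regressors obtained in this way, prescribe

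$$g(z^t,\dots,z^{t-n+1},v^t)=z^{t+1}.$$

We check that this is well defined and $\gamma$-Lipschitz. Regressors with different inputs are at least $\varepsilon\sqrt n$ apart, and their values differ by at most $2\varepsilon$.

For equal inputs, a shift by whole blocks lets us assume that the two regressors arise at the same time $t$. Let $t+1$ lie in block $i+1$. Since $2n'-1\le n$, the regressor contains all of block $i$. If the two sign sequences agree from block $i+1$ on, the prescribed values agree. Otherwise, let $i+1+k$, with $k\ge0$, be the first of these blocks in which they differ. The regressors are then at distance at least

$$a\|M^{(i)}-M'^{(i)}\|_2\ge a\,20^{-k}\sqrt{n'}\,\big(\tfrac19-\tfrac1{19}\big).$$

The values differ by at most $6a$ if $k=0$, and by at most $a\,20^{1-k}\cdot\frac{20}{19}$ if $k\ge1$. Both are at most $22a\,20^{-k}$. The ratio is therefore at most $377/\sqrt{n'}\le540/\sqrt n$.

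The true regressors $(0,v^t)$ are at distance at least $a\sqrt n$ from all these points. We may thus prescribe at all of them the value $a$, or at all of them the value $-a$, and then extend $g$ by McShane's theorem. Taking $\sigma_t$ to be the sign of $e^t$, (6) shows that both extensions are feasible. $\blacksquare$

### Chaotic series with small noise

Theorem 1 ii) requires large noise. When the noise is small, a false model must follow the true series as well as the noise signs, and this raises the threshold.

We use the Brin–Katok theorem [15]. Let $\nu$ be a nonatomic ergodic probability measure, of finite entropy $H$ in natural units, for a continuous map of a compact metric space. Let $B_k(y,\rho)$ be the set of points whose first $k$ iterates stay within $\rho$ of those of $y$. Then, for $\nu$-almost every $y$,

$$\lim_{\rho\to0}\liminf_{k\to\infty}-\tfrac1k\ln\nu(B_k(y,\rho))=H .$$

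**Theorem 8.** *Let $n=1$ and $m=0$, and assume (A1) and (A2). Let $\nu$ be an ergodic invariant probability measure of $f_o$ on $\Omega$, with entropy $H$. If $\gamma<2e^H$, there is $\varepsilon_0>0$, depending only on $f_o,\nu,\gamma$, such that for $\varepsilon\le\varepsilon_0$, almost surely $r^T\to0$ on the support of $\nu$.*

**Proof.** By Theorem 1 we may assume $\gamma\ge2$. Then $H>0$, so $\nu$ is nonatomic. Choose $H'<H$ and $\kappa>0$ with $\gamma<2^{1-\kappa}e^{H'}$. There are $\rho>0$ and a set $\mathcal G$ with $\nu(\mathcal G)\ge0.9$ such that $\nu(B_k(y,\rho))\le e^{-kH'}$ for all $y\in\mathcal G$ and all sufficiently large $k$, uniformly in $y$. Put $\varepsilon_0=\rho/6$. Below, $f_o^j$ and $g^j$ denote iterates.

Almost surely, for every rational open interval meeting $\Omega$, every finite pattern $\sigma$ and every rational $s>0$, some window starts in that interval and has noise within $s$ of $\sigma\varepsilon$. Passing to the limit, each $g\in\bigcap_TFSS^T$ has the following property: for every $y\in\Omega$ and every finite $\sigma$, some orbit $z$ of $g$ satisfies

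$$0\le\sigma_t\big(z^t-f_o^t(y)\big)\le2\varepsilon\quad\text{for all indices $t$ of }\sigma.\tag{8}$$

The sets $FSS^T$ are nested and compact. It therefore suffices to show that this property forces $g=f_o$ on the support of $\nu$.

Suppose otherwise. Almost every orbit visits $\{g\ne f_o\}$ infinitely often, so $g^j(y)\ne f_o^j(y)$ for infinitely many $j$. Let $D(y)$ count the $j\in\{1,\dots,M\}$ with $|g^j(y)-f_o^j(y)|>\gamma^j\delta$. For $M$ large and then $\delta\le\varepsilon$ small, $\int2^{-D}d\nu\le\kappa/10$.

Draw $y$ from $\nu$ and, independently, $\sigma_0,\dots,\sigma_{k+M-1}$ uniformly. Write $y_t=f_o^t(y)$. Call $t<k$ *matched* if $\sigma_{t+j}$ is the sign of $g^j(y_t)-y_{t+j}$ for each $j$ counted by $D(y_t)$. An orbit satisfying (8) can have $|z^t-y_t|\le\delta$ only at matched times. The expected number of matched times is at most $\kappa k/10$. Hence, with probability at least $0.8$, the pair $(y,\sigma)$ is *good*, meaning that $y\in\mathcal G$ and at most $\kappa k$ times are matched.

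Cover the possible initial values $z^0$ by $O(\gamma^k)$ intervals of length $\delta\gamma^{-k}$. Orbits starting in the same interval stay within $\delta$ of each other for $k$ steps. Consider the good pairs for which (8) is satisfied by an orbit from one given interval.

Their points $y$ stay within $5\varepsilon$ of each other for $k$ steps, so they form a set of measure at most $e^{-kH'}$. For fixed $y$, choose one such pair and its orbit $z$. Every other such pair has the same sign $\sigma_t$ wherever $|z^t-y_t|>\delta$, which fixes at least $(1-\kappa)k$ signs. Summing over the intervals gives

$$0.8\le O(\gamma^k)\,e^{-kH'}\,2^{-(1-\kappa)k}.$$

The right-hand side tends to zero as $k\to\infty$, a contradiction. $\blacksquare$

## 6 Examples

**Example 1: a chaotic series.** Let $y^{t+1}=1-L|y^t|$, with $1<L<2$ and $|y^1|\le1$, and let the noise be i.i.d. uniform.

- For $L\le\gamma<2$, the guaranteed bounds tend to zero on the limit set, even if the noise is far larger than the signal.
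- For $\gamma=2.1$ and $\varepsilon\ge22$, they never fall below $\varepsilon/2$.
- If $\Omega$ carries an ergodic measure of full support and entropy $\ln L$, the radius tends to zero on $\Omega$ for each $\gamma\in[L,2L)$ and sufficiently small noise.
- For $\gamma\ge4+5L$, convergence fails at every noise level.

**Example 2: the price of a guarantee.** Take a periodic series as in Theorem 5, with i.i.d. uniform noise. Averaging the measurements at each phase estimates the outputs with error $O(T^{-1/2})$ in probability. The best bound valid for all noise sequences compatible with the data is $\exp(-\Theta(\sqrt{\ln T}))$ when $1<\gamma<2$. For $\gamma\ge2$ it does not tend to zero. This quantifies, for these series, the conservativeness asked about in [1].

## 7 Conclusions

For bounded series with exactly known open-loop inputs and a tight noise bound, the error floor of nonlinear SM prediction can be removed at every noise level when the Lipschitz bound in the maximum norm is below 2. Above 2 it cannot. Below the threshold, a nearly linear-time algorithm gives vanishing guaranteed bounds on the limit set. For $1<\gamma<2$ and uniform noise, its rate is optimal in the worst case up to the constant in the exponent.

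That rate is slow, and the algorithm has not been tested numerically. The exact Euclidean constant for $n\ge2$ remains open, as does the exact small-noise threshold of a given aperiodic series.
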